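\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Optimal Coresets for Gaussian Kernel Density Estimation\\ over All Time Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For points $p_1,\dots,p_n\in\R^d$ listed in time order, the Gaussian kernel density estimate is the function $\frac1n\sum_t e^{-\norm{x-p_t}^2}$.
Tai proved that, for constant $d$, a subset of $O(1/\eps)$ points approximates it everywhere within $\eps$, and found such a subset in randomized polynomial time.
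We show that one subset of the same optimal size can approximate the contribution of \emph{every time window} simultaneously, and we construct it deterministically in $O(n\log^{3d}n)$ time.
We also determine the role of the dimension. For every $d$ and every $(2d)^{-d}\le\eps\le1/2$, the worst-case size of such a window coreset is
\[
\Theta\left(\min\left\{\frac1{\eps^2},\ \frac1\eps\sqrt{d\log\Big(3+\frac{\log(1/\eps)}{\log 2d}\Big)}\right\}\right)
\]
with absolute constants.
In particular, the size $O(\sqrt d/\eps)$ that Phillips and Tai asked about is attainable when $1/\eps$ is polynomial in $d$. For all small enough $\eps$, windows force the size $\Omega(\sqrt{d\log d}/\eps)$.
\end{abstract}

\section{Introduction}

A kernel density estimate (KDE) replaces each data point by a bump and averages the bumps.
We work with the Gaussian kernel $K(x,p)=e^{-\norm{x-p}^2}$.
An \emph{$\eps$-coreset} is a subset of the data whose KDE is within $\eps$ of the full KDE at every query $x\in\R^d$.

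Data often come with a time stamp or another sorting key, and a user may ask about one day or about the last year.
An ordinary coreset promises nothing for such a query: it could take all its points from a single day.
For a sequence $p_1,\dots,p_n\in\R^d$, with repetitions allowed, and a set $S\subset[n]$, write $\G_S(x)=\sum_{t\in S}K(x,p_t)$.
A \emph{window} is a set of consecutive indices. Our problem is the following.
\begin{flushleft}
\emph{For a sequence $p_1,\dots,p_n\in\R^d$ and $0<\eps\le 1/2$, find a smallest nonempty $Q\subset[n]$ such that
\[
\Big|\frac1n\G_I(x)-\frac1{|Q|}\G_{I\cap Q}(x)\Big|\le\eps\qquad\text{for all windows $I$ and all $x\in\R^d$.}
\]}
\end{flushleft}
A set $Q$ with this property is a \emph{window $\eps$-coreset}. Let $W(d,\eps)$ be the worst case of its minimum size over all sequences in $\R^d$.

The window $I=[n]$ shows that a window coreset is an ordinary coreset.
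Also, a unimodal weight $w:[n]\to[0,1]$ is an average of indicators of windows.
Hence the same $Q$ approximates $\frac1n\sum_tw(t)K(x,p_t)$ within $\eps$ for all such $w$ at once. This covers exponential forgetting at every rate and temporal smoothing at every bandwidth.

\subsection{Known results}

Table~\ref{tbl:compare} lists the bounds closest to ours.

\begin{table}[h]
\centering\small
\begin{tabular}{|r|c|c|c|}
\hline
Paper & Size & Assumption & Windows\\ \hline
Lopez-Paz et al.~\cite{LP} & $O(1/\eps^2)$ & none & no\\
Phillips and Tai~\cite{PT20} & $O(\sqrt{d\log(1/\eps)}/\eps)$ & none & no\\
Karnin and Liberty~\cite{KaLi} & $O(\sqrt d/\eps)$ & bounded data, queries & no\\
Tai~\cite{Tai} & $O(1/\eps)$ & constant $d$ & no\\
Bozzai and Rothvoss~\cite{BR} & $O(\sqrt{d\log\log(1/\eps)}/\eps)$ & bounded data & no\\
Phillips and Tai~\cite{PT18,PT20} & $\Omega(\min\{1/\eps^2,\sqrt d/\eps\})$ & none & no\\ \hline
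Theorem~\ref{thm:fixed} & $O(1/\eps)$ & constant $d$ & yes\\
Theorems~\ref{thm:upper} and~\ref{thm:lower} & $\Theta(\min\{1/\eps^2,\sqrt{dL}/\eps\})$ & $\eps\ge(2d)^{-d}$ & yes\\ \hline
\end{tabular}
\caption{Coresets for the Gaussian kernel. Here $L=\log\big(3+\frac{\log(1/\eps)}{\log 2d}\big)$.}\label{tbl:compare}
\end{table}

Sampling gives size $O(1/\eps^2)$ in any dimension~\cite{LP}.
Phillips~\cite{Ph} used low-discrepancy colorings to do better in constant dimension, and noted that $\Omega(1/\eps)$ points can be necessary.
Phillips and Tai~\cite{PT20} applied Banaszczyk's theorem~\cite{Ba98} in the feature space of the kernel. They came within a factor $\sqrt{\log(1/\eps)}$ of their lower bound and asked about closing the gap.

Tai~\cite{Tai} closed it for constant $d$, with a Las Vegas algorithm of expected time $O(n^{\omega+1})$, where $\omega$ is the matrix multiplication exponent.
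Bozzai and Rothvoss~\cite{BR} used chaining to shrink the gap for bounded data.
Cohen~\cite{Co} recently applied both results to attention, and restated the $O(\sqrt d/\eps)$ question.

All these results concern the whole data set, and we know of no earlier treatment of $W(d,\eps)$.
Using Banaszczyk's later theorem on partial sums~\cite{Ba12} in the proof of~\cite{PT20} gives window coresets, but keeps the factor $\sqrt{\log(1/\eps)}$.
Tai's method does not remove this factor, because a union bound over the windows brings it back.

\subsection{Related works}

Window coresets come from colorings in which every prefix is balanced.
B\'ar\'any and Grinberg~\cite{BG} bounded the prefix sums in any finite-dimensional norm, independently of the length of the sequence.
The sharp order for the Euclidean norm was announced recently~\cite{OA}. These bounds grow with the dimension, and our feature space is infinite-dimensional.

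Beck~\cite{Be81,Be17} balanced prefixes in infinitely many coordinates at once, with a bound depending only on the index of the coordinate.
His idea of merging vectors into groups by the pigeonhole principle is the basis of our construction in constant dimension. The existence part of Theorem~\ref{thm:fixed} should be viewed as a combination of that idea with Tai's partition of space into cubes. The efficient algorithm needs an additional step.

Prefixes can be harder to balance than full sums. The Koml\'os conjecture is now proved~\cite{GFL,KL}, whereas its prefix version is false~\cite{Ki}.
On the applied side, Zheng and Phillips~\cite{ZP} considered kernel regression on windows that end at the present, with larger errors allowed for older data.

\subsection{Our result}

Our first theorem strengthens the main theorem of~\cite{Tai} in its guarantee, in its running time and by removing randomness. The size is unchanged and remains optimal.

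\begin{theorem}\label{thm:fixed}
Fix $d$. Given $p_1,\dots,p_n\in\R^d$ and $0<\eps\le1/2$, a deterministic algorithm computes a window $\eps$-coreset of size $O(1/\eps)$ in $O(n\log^{3d}n)$ time.
\end{theorem}

In the next two theorems, $d\ge1$ and $0<\eps\le1/2$ are arbitrary and all hidden constants are absolute. Put
\[
\beta=\frac{\log(1/\eps)}{\log 2d},\qquad L=\log(3+\beta).
\]

\begin{theorem}\label{thm:upper}
$W(d,\eps)=O\big(\min\big\{\eps^{-2},\ \eps^{-1}\sqrt{dL+\log(1/\eps)}\big\}\big)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
$W(d,\eps)=\Omega\big(\min\big\{\eps^{-2},\ \eps^{-1}\sqrt{d\min\{L,\log 2d\}}\big\}\big)$.
\end{theorem}

The two bounds agree whenever $\eps\ge(2d)^{-d}$, that is, $\beta\le d$.
Indeed, then $L=O(\log 2d)$. Moreover $\log(1/\eps)=\beta\log2d=O(dL)$, as one sees by treating $\beta\le\sqrt d$ and $\beta>\sqrt d$ separately.
This gives the formula in the abstract.

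Theorem~\ref{thm:upper} makes no assumption on the data, and it sharpens the bound of~\cite{PT20} even for ordinary coresets.
Theorem~\ref{thm:lower} shows that the slowly growing factor $\sqrt L$ is necessary. For windows, the $O(\sqrt d/\eps)$ question therefore has a negative answer.

\section{Preliminaries}

Logarithms are natural unless a base is shown. Running times count operations of a real RAM with the floor function.
For a sequence $p_1,\dots,p_n$ and $y\in\R^n$, define the \emph{prefix discrepancy}
\[
\disc(y)=\max_{t\le n}\ \sup_{x\in\R^d}\Big|\sum_{s\le t}y_sK(x,p_s)\Big|.
\]
A coloring $\sigma\in\{\pm1\}^n$ is \emph{$\Delta$-good} if $\disc(\sigma)\le\Delta$ and $|\sum_t\sigma_t|\le\Delta$.
Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. Its feature vectors $\phi(p)=K(\cdot,p)$ have norm $1$, and $g(p)=\inner{g}{\phi(p)}$ for $g\in\mathcal H$.

\begin{theorem}[B\'ar\'any and Grinberg~\cite{BG}]\label{thm:bg}
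For vectors $v_1,\dots,v_n$ in the unit ball of a norm on $\R^N$, there are signs such that every signed prefix sum has norm at most $2N$. They can be found deterministically in $O(nN^3)$ time.
\end{theorem}

The algorithm maintains coefficients in $[-1,1]$ that combine the current prefix to zero, with at most $N$ of them different from $\pm1$. A new vector enters with coefficient $0$, and one move along a linear dependence restores the invariant.

\begin{theorem}[Banaszczyk~\cite{Ba12}]\label{thm:ban}
Let $v_1,\dots,v_n\in\R^N$ have Euclidean norm at most $1$. Let $B$ be a symmetric convex body of standard Gaussian measure at least $1-\frac1{2n}$. Then there are signs such that every signed prefix sum lies in $5B$.
\end{theorem}

We also use three classical facts.
\begin{itemize}
\item \emph{Markov's and Chebyshev's polynomial inequalities}~\cite{Ri}. Let a polynomial $P$ of degree at most $j$ be bounded by $1$ in absolute value on an interval of length $l$. Then $|P'|\le2j^2/l$ there. If the interval is $[-a,a]$, then $|P(s)|\le(2|s|/a)^j$ for $|s|\ge a$.
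\item \emph{The Sauer--Shelah lemma}~\cite{Sa,Sh}. A family of more than $\sum_{i\le m}\binom ni$ subsets of $[n]$ shatters some set $J$ with $|J|>m$. That is, every subset of $J$ is the intersection of $J$ with a member of the family.
\item \emph{Mehler's formula}~\cite{Ja}. Let $H_i$ be the orthonormal Hermite polynomials. If $Z,Z'$ are jointly Gaussian, standard, with correlation $s$, then $\E H_i(Z)H_j(Z')$ is $s^i$ for $i=j$ and $0$ otherwise. For $0\le s<1$,
\begin{equation}\label{eq:mehler}
\sum_{i\ge0}H_i(z)^2s^i=(1-s^2)^{-1/2}e^{sz^2/(1+s)}.
\end{equation}
\end{itemize}

\section{Proof overview}

Repeated halving turns $\Delta$-good colorings into window coresets of size about $\Delta/\eps$. We describe informally how we get such colorings and why they cannot be improved.

\subparagraph{Shrinking the vectors}
Let $d$ be constant. As in~\cite{Tai}, each unit cube can be colored separately, and inside a cube it is enough to balance the moments of the points.
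Only $O(\log^dn)$ moments matter, so Theorem~\ref{thm:bg} gives discrepancy $O(\log^dn)$.
To remove this factor, we first make the vectors short.
We scan them with a small buffer, and repeatedly take out a signed group whose sum is tiny.
A prefix of the old sequence is a prefix of the groups together with the contents of the buffer.
The vectors shrink much faster than the buffers grow, so the losses of all rounds sum to a constant.
Finding a group takes exhaustive search. However, we can stop once the vectors have length $\log^{-d}n$, and until then all possible searches fit in a small table.

\subparagraph{Few tests in high dimension}
For growing $d$ we use Theorem~\ref{thm:ban}, whose cost is governed by the number of linear tests.
Expanding the kernel to degree $j$ around a center reduces the nearby queries to $j^{O(d)}$ tests.
An arbitrary center needs $j\approx\log n$.
We choose the center $c$ so that $x-c$ is almost orthogonal to $p_t-c$ for all relevant $t$. Then $j\approx\log n/\log d$ is enough, and this is the source of $L$.

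\subparagraph{Why windows are expensive}
For the lower bound, the points move at constant speed around a torus: the $t$-th point is $t\alpha$.
A spatial frequency $\omega$ of the kernel then oscillates in time with frequency $\inner\omega\alpha$.
Taking prefix sums amplifies the temporal frequencies near $\inner\omega\alpha$, on an arc whose length is proportional to the Fourier weight of $\omega$.
The weights sum to $1$, so for random $\alpha$ the arcs cover most of the circle. The prefix sums thus reveal most of the Fourier transform of the coefficient vector.
Next, a Gaussian field on the high frequencies of the kernel has peaks of height $u\approx\sqrt{dL}$, and we show that it is almost uncorrelated with every kernel sum bounded by $o(u)$.
Together, these facts leave few coefficient vectors with discrepancy $o(u)$. A counting argument then rules out small coresets.

\section{Proofs}

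This section states the lemmas and derives the theorems from them. The lemmas are proved in Appendix~\ref{app}.

\subsection{Useful lemmas}\label{sec:useful}

The first lemma is the halving method~\cite{CM,Ph}, adapted to windows.

\begin{lemma}\label{lem:halving}
Let $\Delta:[1,\infty)\to(0,\infty)$ be nondecreasing, with $\Delta(s)/\sqrt s$ nonincreasing.
Suppose that, for every $s$, each sequence of $s$ points in $\R^d$ has a $\Delta(s)$-good coloring.
If $m\ge1$ and $12\Delta(m)/m\le\eps$, then $W(d,\eps)\le m$.
The coreset is obtained by coloring sequences of lengths at most $n,n/2,n/4,\dots$.
\end{lemma}

For a multi-index $a\in\Z_{\ge0}^d$, let $|a|=\sum_ia_i$. The \emph{moment vector} of $p\in[0,1]^d$ is $v(p)=(2^{-|a|}p^a)_a$.

\begin{lemma}\label{lem:moments}
For $p_t\in[0,1]^d$, real numbers $y_t$ and $x\in\R^d$,
\[
\Big|\sum_ty_tK(x,p_t)\Big|\le2^de^{48d}\,e^{-\norm x^2/2}\,\Big\lVert\sum_ty_tv(p_t)\Big\rVert_\infty.
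\]
\end{lemma}

\subsection{Base step}\label{sec:base}

In Sections~\ref{sec:base}--\ref{sec:full}, constants may depend on $d$. Consider first $n$ points in $[0,1]^d$.
Fix an integer $k_0\ge4$ such that $(d+2)\log_2^2k\le k/2$ for all $k\ge k_0$. Set
\[
k_i=2^ik_0,\qquad M_i=k_i^{d+2},\qquad B_i=\prod_{j<i}M_j,\qquad\delta_0=1,\qquad\delta_{i+1}=2^{-k_i/2}.
\]
Since $i+1\le\log_2k_i$, we have
\begin{equation}\label{eq:params}
M_i\le B_{i+1}\le k_i^{(d+2)(i+1)}\le2^{k_i/2}.
\end{equation}
An \emph{$i$-list} is a sequence of vectors of $\ell_\infty$-norm at most $\delta_i$, each a signed sum of at most $B_i$ of the vectors $v(p_t)$, such that no index $t$ is used twice in the whole list.
Thus $v(p_1),\dots,v(p_n)$ is a $0$-list.
The \emph{cost} of a coloring of a list is the largest $\ell_\infty$-norm of a signed prefix sum.

Let $\ell=\lceil\log_22n\rceil$, and let $r$ be the least index with $\delta_r\le\ell^{-d}$. The induction runs from $i=r$ down to $i=0$.

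\begin{lemma}\label{lem:base}
Every $r$-list has a coloring of cost at most $2$, computable in $O(n\ell^{3d})$ time.
\end{lemma}

\subsection{Inductive step}\label{sec:ind}

The next lemma is a version of Beck's grouping argument.

\begin{lemma}\label{lem:ind}
Let $i<r$. From an $i$-list one can compute an $(i+1)$-list such that any coloring of the new list of cost $\Gamma$ yields a coloring of the old list of cost at most $\Gamma+M_i\delta_i$.
The time is $O(n\ell^d\log^{O(1)}2\ell)$.
\end{lemma}

\subsection{Full algorithm}\label{sec:full}

Algorithm~\ref{alg} handles arbitrary points. Its last step adapts Cohen's~\cite{Co} way of balancing the two colors across cubes.

\begin{algorithm}[h]
\caption{Coloring a sequence in $\R^d$}\label{alg}
\begin{algorithmic}[1]
\STATE split the sequence among the cubes $g+[0,1)^d$, $g\in\Z^d$, keeping the order
\FOR{each occupied cube}
\STATE translate its points by $-g$ and form their $0$-list
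\STATE apply Lemma~\ref{lem:ind} for $i=0,\dots,r-1$
\STATE color the $r$-list by Lemma~\ref{lem:base} and pass the colors back to the points
\ENDFOR
\STATE visit the cubes in turn, negating all colors in a cube if their sum has the same sign as the running total
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:full}
Algorithm~\ref{alg} runs in $O(n\log^{3d}n)$ time and returns a $C_d$-good coloring, where $C_d$ depends only on $d$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Apply Lemma~\ref{lem:halving} with $\Delta\equiv C_d$ and $m=12C_d/\eps$. The running times of the halving rounds are dominated by a geometric series.
\end{proof}

\subsection{Growing dimension}\label{sec:high}

From here on, all constants are absolute. Write $L(s)=\log\big(3+\frac{\log s}{\log2d}\big)$, so that $L=L(1/\eps)$.

\begin{lemma}\label{lem:tests}
For any $p_1,\dots,p_n\in\R^d$ with $n\ge3$, the unit ball of $\mathcal H$ has a finite subset $T$ with $\log|T|=O(dL(n)+\log n)$ such that, for all $y\in[-1,1]^n$,
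\[
\sup_{x\in\R^d}\Big|\sum_ty_tK(x,p_t)\Big|\le2\max_{g\in T}\Big|\sum_ty_tg(p_t)\Big|+2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider the vectors $v_t=(\phi(p_t),1)\in\mathcal H\oplus\R$, of norm $\sqrt2$.
Sign each one so that its inner product with the preceding signed sum is nonpositive. All prefix sums then have norm at most $\sqrt{2n}$, so the coloring is $\sqrt{2n}$-good.
Lemma~\ref{lem:halving} gives $W(d,\eps)=O(\eps^{-2})$. This settles the case $d>\eps^{-2}$, so assume $d\le\eps^{-2}$.

In the span of the $v_t$, intersect the slabs $|\inner{\cdot}{z}|\le a$, where $z$ is $(0,1)$ or $(g,0)$ with $g\in T$.
Each slab misses Gaussian measure at most $2e^{-a^2/2}$.
For a suitable $a=O(\sqrt{\log(n|T|)})$, the intersection, cut down to a large ball, has measure at least $1-\frac1{2n}$.
Apply Theorem~\ref{thm:ban} to the vectors $v_t/\sqrt2$, and Lemma~\ref{lem:tests} to each prefix. We get a $\Delta(n)$-good coloring with
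\[
\Delta(s)=C\sqrt{dL(s)+1+\log s}.
\]
For $n\le2$ this is trivial.
The derivative of $\Delta^2$ with respect to $\log s$ is at most $C^2(d/2+1)\le\Delta^2$. Hence $\Delta(s)/\sqrt s$ is nonincreasing.

Let $m_0=\Delta(1/\eps)/\eps$. Since $m_0=O(\eps^{-3})$, we have $\Delta(m_0)\le C'\Delta(1/\eps)$ for a constant $C'\ge1$.
Then $m=(12C')^2m_0$ satisfies $\Delta(m)/m\le\Delta(m_0)/(12C'm_0)\le\eps/12$, and Lemma~\ref{lem:halving} applies.
\end{proof}

\subsection{Lower bound}\label{sec:lower}

Call a sequence $q_1,\dots,q_N$ \emph{$\Lambda$-hard} if there is no $J\subset[N]$ with $|J|\ge N/4$ such that every sign pattern on $J$ extends to some $y\in[-1,1]^N$ with $\disc(y)\le\Lambda$.

\begin{lemma}\label{lem:count}
If $\R^d$ contains a $\Lambda$-hard sequence of length $N$ and $\eps\le\Lambda/(2N)$, then $W(d,\eps)=\Omega(\Lambda/\eps)$.
\end{lemma}

The simplex, which also underlies the lower bounds in~\cite{PT18,PT20}, is a first example.

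\begin{lemma}\label{lem:simplex}
For $N\le d$, the standard basis vectors $e_1,\dots,e_N$ form a $(\sqrt N/15)$-hard sequence.
\end{lemma}

To go beyond $\sqrt d$, let $D=\lfloor d/2\rfloor$, and let $k$ be an integer with $k_*\le k\le D^{1/3}$. Here $k_*$ is a large absolute constant. Put
\[
N=D^{3k},\qquad u=\sqrt{(D\log k)/8}.
\]
Integrals over $\T^D=(\R/2\pi\Z)^D$ use the uniform probability measure.
Embed the torus in $\R^d$ by $\Phi(x)=\sqrt{k/(2D)}\,(\cos x_i,\sin x_i)_{i\le D}$.
With $\chi(x)=\frac1D\sum_i\cos x_i$ and $\lambda_j=e^{-k}k^j/j!$, we have
\[
K(\Phi(x),\Phi(x'))=\kappa(x-x'),\qquad\kappa=e^{-k(1-\chi)}=\sum_{j\ge0}\lambda_j\chi^j.
\]
Define
\[
\rho=\sum_{k/2\le j\le2k}\lambda_j\chi^j\Big/\sum_{k/2\le j\le2k}\lambda_j.
\]
This trigonometric polynomial has nonnegative Fourier coefficients, and it satisfies $\rho(0)=1$ and $|\rho|\le|\chi|^{k/2}$.
Let $X$ be the centered Gaussian field on $\T^D$ with covariance $\rho(x-x')$.

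The next lemma provides a substitute $h(X)$ for $X$ whose $L_1$-norm is smaller by a factor of order $u$. The lemma after it uses the fact that kernel sums can hardly tell the two apart.

\begin{lemma}\label{lem:h}
There is a bounded measurable $h:\R\to\R$ such that $\E|h(Z)|=O(1/u)$ for a standard Gaussian $Z$, and $h(z)-z=\sum_{i\ge128}b_iH_i(z)$ in Gaussian $L_2$.
The series $\psi(s)=\sum_{i\ge128}b_i^2s^i$ satisfies $\psi(s)=O(e^{u^2s})$ for $0\le s\le1$.
\end{lemma}

\begin{lemma}\label{lem:field}
Fix $x_1,\dots,x_N\in\T^D$. Let $\mathcal F$ be the set of functions $f=\sum_ty_t\kappa(\cdot-x_t)$ with $y\in[-1,1]^N$ and $\sup|f|\le\Lambda$. Then
\[
\E\sup_{f\in\mathcal F}\int Xf=O(\Lambda/u+D^{-k}).
\]
\end{lemma}

\begin{lemma}\label{lem:torus}
There are an absolute constant $c_*>0$ and a point $\alpha\in\T^D$ such that $\Phi(\alpha),\Phi(2\alpha),\dots,\Phi(N\alpha)$ is $c_*u$-hard.
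\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $W(d,\eps)\ge1$, we may assume $\eps\le1/30$.
Lemmas~\ref{lem:count} and~\ref{lem:simplex}, with $\min\{d,\lfloor(30\eps)^{-2}\rfloor\}$ basis vectors, give $W(d,\eps)=\Omega(\min\{\eps^{-2},\sqrt d/\eps\})$.

Now let $k=\lfloor\min\{D^{1/3},\beta/3\}\rfloor$, so that $\min\{L,\log2d\}=O(\log(k+2))$.
If $k<k_*$, the bound just proved is enough.
Otherwise $N=D^{3k}\le1/\eps$, and $c_*u\ge2$ because $k_*$ is large.
Lemmas~\ref{lem:count} and~\ref{lem:torus} then give $W(d,\eps)=\Omega(u/\eps)=\Omega(\sqrt{d\log k}/\eps)$.
\end{proof}

\section{Conclusion and discussion}

In constant dimension, a Gaussian KDE coreset of optimal size can serve all time windows, and it can be built deterministically in near-linear time.
In general dimension, we found the optimal size up to an absolute constant for all $\eps\ge(2d)^{-d}$.

Two questions remain. First, as $\eps\to0$ with $d$ fixed, $\eps W(d,\eps)$ stays between $\Omega(\sqrt{d\log2d})$ and $12C_d$. Our $C_d$ is at least exponential in $d$, and we have not closed this gap.
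Second, Theorem~\ref{thm:upper} is an existence statement, and we claim no running time for it.
Its proof only needs a random coloring with subgaussian prefix sums, such as that of Kulkarni, Reis and Rothvoss~\cite{KRR}, so an algorithm would never have to construct the set $T$.

\appendix
\section{Omitted proofs}\label{app}

\subsection{Proofs in Section~\ref{sec:useful}}

\begin{proof}[Proof of Lemma~\ref{lem:halving}]
Let $s_i=n/2^i$, and let $j\ge0$ be least with $s_j\le m$. Start from $Q_0=[n]$.
For $i<j$, color the subsequence $Q_i$ and let $Q_{i+1}$ be the smaller color class.
Then $|Q_i|\le s_i$. A window is a difference of two prefixes, so for every window $I$ and every query,
\[
|\G_{I\cap Q_i}-2\G_{I\cap Q_{i+1}}|\le2\Delta(s_i),\qquad\big||Q_i|-2|Q_{i+1}|\big|\le\Delta(s_i).
\]
Put $Q=Q_j$ and $E=\sum_{i<j}2^i\Delta(s_i)$. Telescoping gives $|\G_I-2^j\G_{I\cap Q}|\le2E$ and $\big|n-2^j|Q|\big|\le E$.
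Since $s_i>2^{j-1-i}m$ for $i<j$,
\[
\frac En=\sum_{i<j}\frac{\Delta(s_i)}{s_i}\le\frac{\Delta(m)}{\sqrt m}\sum_{i<j}s_i^{-1/2}\le\frac{4\Delta(m)}m\le\frac\eps3.
\]
In particular $Q$ is nonempty. Using $0\le\G_{I\cap Q}\le|Q|$, we conclude
\[
\Big|\frac{\G_I}n-\frac{\G_{I\cap Q}}{|Q|}\Big|\le\frac{2E}n+|Q|\,\Big|\frac{2^j}n-\frac1{|Q|}\Big|\le\frac{3E}n\le\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Expand the entire function $z\mapsto\exp(-\sum_i(x_i-z_i)^2)$ as $\sum_ac_a(x)z^a$.
For complex $z_i$ with $|z_i|=4$,
\[
\re\,(x_i-z_i)^2\ge x_i^2-8|x_i|-16\ge x_i^2/2-48.
\]
Cauchy's estimate gives $|c_a(x)|\le4^{-|a|}e^{48d-\norm x^2/2}$.
Now use $K(x,p)=\sum_a2^{|a|}c_a(x)v(p)_a$ and $\sum_a2^{-|a|}=2^d$.
\end{proof}

\subsection{Proofs in Sections~\ref{sec:base}--\ref{sec:full}}

By the minimality of $r$, we have $k_i=O(\log2\ell)$ for all $i\le r$.
The algorithm stores only the coordinates with $|a|<\max\{\ell,k_r\}$. There are $O(\ell^d)$ of them.

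\begin{proof}[Proof of Lemma~\ref{lem:base}]
At most $\ell^d$ coordinates have $|a|<\ell$. On these, Theorem~\ref{thm:bg} keeps all prefix sums within $2\ell^d\delta_r\le2$.
Every signed prefix sum of the list is a signed sum of at most $n$ moment vectors. So each other coordinate is at most $n2^{-\ell}\le1$ in absolute value.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ind}]
Write $k=k_i$ and $M=M_i$.

\emph{Finding a group.} Take any $M$ vectors of the list. Give each vector $z$ the integer label $(\lfloor2^kz_a\rfloor)_{|a|<k}$, which has at most $k^d$ entries, all in $[-2^k,2^k]$.
By~\eqref{eq:params}, the subset sums of the labels take at most
\[
(2M2^k+1)^{k^d}\le2^{2k^{d+1}}<2^M
\]
values. So two different subsets have the same label sum.
Their difference is a nonempty signed subset, which we call a \emph{group}.
The sum of the group is at most $M2^{-k}$ in absolute value in each coordinate with $|a|<k$.
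It involves at most $MB_i=B_{i+1}$ moment vectors, so it is at most $B_{i+1}2^{-k}$ in each other coordinate.
By~\eqref{eq:params}, its norm is at most $2^{-k/2}=\delta_{i+1}$.

\emph{The new list.} Read the old list into a buffer. Whenever the buffer holds $M$ vectors, remove a group and append its sum to the new list. The result is an $(i+1)$-list.

Given a coloring of the new list, color each member of a group by its sign in the group times the color of the group. Vectors still in the buffer at the end get $+1$.
After $t$ vectors have been read, each of them is in the buffer or in one of the groups output so far, and these groups form a prefix of the new list.
Hence the $t$-th signed prefix sum has norm at most $\Gamma+M\delta_i$.

\emph{Time.} The choice of a group depends only on the labels in the buffer. There are $2^{O(k^{2d+3})}$ possible tuples of labels, and exhaustive search handles each in $2^{O(M)}$ time.
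As $k=O(\log2\ell)$, a sorted table of all answers can be built in $O(n)$ time.
Each of the at most $n$ groups then costs $k^{O(1)}$ for the lookup and $O(M\ell^d)$ for the sum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:full}]
In each cube, Lemmas~\ref{lem:base} and~\ref{lem:ind} give a coloring of the $0$-list of cost at most
\[
\Gamma_d=2+\sum_{i\ge0}M_i\delta_i=2+M_0+\sum_{i\ge1}k_i^{d+2}2^{-k_i/4}<\infty.
\]
Negating the colors in a cube does not change this cost.
A prefix of the whole sequence meets each cube in a prefix. So Lemma~\ref{lem:moments} gives
\[
\disc(\sigma)\le2^de^{48d}\,\Gamma_d\sup_x\sum_{g\in\Z^d}e^{-\norm{x-g}^2/2}\le8^de^{48d}\,\Gamma_d=:C_d.
\]
The coordinate $a=0$ shows that the colors in each cube sum to at most $\Gamma_d$ in absolute value. The last step therefore keeps the running total in $[-\Gamma_d,\Gamma_d]$.

Sorting the points into cubes takes $O(n\log n)$ time. In each cube, the time bound of Lemma~\ref{lem:base} dominates the $r=O(\log2\ell)$ calls to Lemma~\ref{lem:ind}.
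\end{proof}

\subsection{Proofs in Section~\ref{sec:high}}

\begin{proof}[Proof of Lemma~\ref{lem:tests}]
Let $R=\sqrt{\log n}$, and choose
\[
(\tau,j)=\begin{cases}\big((2d)^{-1/4},\ \lceil6+4\log n/\log2d\rceil\big)&\text{if }\log n\le d^{1/6},\\[2pt]
\big(4R^2,\ \lceil8e^2R^2\rceil\big)&\text{otherwise.}\end{cases}
\]
In both cases
\begin{equation}\label{eq:tauj}
\Big(\frac{2e\tau}{j+1}\Big)^{j+1}\le\frac1n,\qquad\frac{R^4}{\tau^2}\log n=O(d+\log n),\qquad\log j=O(L(n)).
\end{equation}
For the last bound in the second case, note that $\log2d\le\log2+6\log\log n$, so $\log n/\log2d=\Omega(\sqrt{\log n})$.

If $x$ is farther than $R$ from every $p_t$, the kernel sum at $x$ is at most $1$ in absolute value. We consider only the other queries. Call $t$ \emph{near} if $\norm{p_t-x}\le3R$.

\emph{Choosing a center.} We use the perceptron argument~\cite{No}. Start with a data point $c$ within distance $R$ of $x$.
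While some near $t$ has $|\inner{x-c}{p_t-c}|>\tau$, replace $c$ by $c\pm\frac{\tau}{16R^2}(p_t-c)$, using the sign of that inner product.
As long as $\norm{x-c}\le R$, we have $\norm{p_t-c}\le4R$. So a step decreases $\norm{x-c}^2$ by at least
\[
\frac{\tau^2}{8R^2}-\frac{\tau^2}{16R^2}=\frac{\tau^2}{16R^2}.
\]
Thus $\norm{x-c}\le R$ throughout, and there are at most $16R^4/\tau^2$ steps.
Each step is described by an index and a sign. The final center therefore lies in a set $\mathcal C$ that does not depend on $x$ and has size at most $n(2n+1)^{16R^4/\tau^2}$.
By~\eqref{eq:tauj}, $\log|\mathcal C|=O(d+\log n)$.

\emph{Truncating the kernel.} As in~\cite{Tai}, we cut off a Taylor series and then apply Markov's inequality. For $z\in\R^d$, define
\[
g_{c,z}(p)=e^{-\norm z^2-\norm{p-c}^2}\sum_{i=0}^j\frac{(2\inner z{p-c})^i}{i!}.
\]
The map $\phi_c(p)=e^{-\norm{p-c}^2}\bigoplus_{i\ge0}\sqrt{2^i/i!}\,(p-c)^{\otimes i}$ is a feature map of $K$.
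The value $g_{c,z}(p)$ is the inner product of $\phi_c(p)$ with an orthogonal projection of the unit vector $\phi_c(c+z)$. Hence $g_{c,z}$ lies in the unit ball of $\mathcal H$.

Take $z=x-c$. For near $t$, put $w=2\inner z{p_t-c}$, so that $|w|\le2\tau$. Then
\[
|K(x,p_t)-g_{c,z}(p_t)|\le e^{-\norm z^2-\norm{p_t-c}^2+|w|}\frac{|w|^{j+1}}{(j+1)!}\le\Big(\frac{2e\tau}{j+1}\Big)^{j+1}\le\frac1n.
\]
For the other $t$, we have $K(x,p_t)\le1/n$. Also $\norm{p_t-c}\ge2R$ and $\norm z\le R$, so $|g_{c,z}(p_t)|\le e^{-(\norm{p_t-c}-\norm z)^2}\le1/n$.
Thus the kernel sum at $x$ differs by at most $2$ from
\[
U(z)=\sum_ty_tg_{c,z}(p_t).
\]

\emph{Discretizing $z$.} Fix $c$ and $y$. Then $U(z)=e^{-\norm z^2}P(z)$ for a polynomial $P$ of degree at most $j$.
Let $S=\max_{\R^d}|U|$, and assume $S>0$.
We first locate the maximum, by an elementary form of an observation of Mhaskar and Saff~\cite{MS}.
On the ball of radius $\sqrt j$ we have $|P|\le e^jS$.
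If $\norm z=\theta\sqrt j$ with $\theta\ge2$, Chebyshev's inequality on the line through $0$ and $z$ gives $|U(z)|\le S(2\theta e^{1-\theta^2})^j<S$.
So the maximum is attained in the ball $\norm z\le2\sqrt j$.

For $z$ in this ball, $|P|\le e^{\norm z^2+5}S$ on every segment of length $1/\sqrt j$ starting at $z$. Markov's inequality on these segments yields
\[
\norm{\nabla U(z)}\le(2e^5j^{5/2}+4\sqrt j)S\le400j^{5/2}S.
\]
Let $\mathcal N$ be a $(800j^{5/2})^{-1}$-net of the ball, of size at most $(1+3200j^3)^d$. Then $\max_{\mathcal N}|U|\ge S/2$.
The set $T=\{g_{c,z}:c\in\mathcal C,\ z\in\mathcal N\}$ satisfies the required inequality, and~\eqref{eq:tauj} bounds its size.
\end{proof}

\subsection{Proofs in Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Concatenate $\lfloor\Lambda/(2\eps N)\rfloor$ copies of the hard sequence. The total length $n$ satisfies $\Lambda/(4\eps)\le n\le\Lambda/(2\eps)$.
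Since $W(d,\eps)\ge1$, we may assume that $n$ exceeds a large constant. Suppose that $W(d,\eps)\le n/100$.

For each nonempty $S\subset[n]$, choose a window $\eps$-coreset $Q\subset S$ of the subsequence $S$ with $|Q|\le n/100$.
By the entropy bound on binomial sums, the pair $(Q,|S|)$ takes at most $n2^{0.09n}$ values.
So some family of more than $2^{0.82n}\ge\sum_{i\le n/4}\binom ni$ sets $S$ shares one pair. This family shatters a set $J$ with $|J|>n/4$.

For $S,S'$ in the family and any window $I\subset[n]$, both $\G_{I\cap S}$ and $\G_{I\cap S'}$ are within $\eps n$ of $\frac{|S|}{|Q|}\G_{I\cap Q}$.
Therefore $y=\mathbf1_S-\mathbf1_{S'}$ has kernel sums of absolute value at most $2\eps n\le\Lambda$ on all windows.
By shattering, such vectors $y$ realize every sign pattern on $J$.
Some copy of the hard sequence contains at least $N/4$ elements of $J$. Restricting the vectors $y$ to that copy contradicts hardness.
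\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:simplex}]
Suppose $|y_t|=1$ for at least $N/4$ indices, and let $f=\sum_ty_tK(\cdot,e_t)$.
Let $x$ be a unit vector with $x_t=\pm1/\sqrt N$ and $x_ty_t\ge0$ for all $t\le N$. Since $K(\pm x,e_t)=e^{-2\pm2x_t}$,
\[
f(x)-f(-x)=2e^{-2}\sinh(2/\sqrt N)\,\norm y_1\ge e^{-2}\sqrt N.
\]
Hence $\disc(y)\ge\sqrt N/(2e^2)>\sqrt N/15$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:h}]
Let $P$ be the polynomial of degree less than $128$ with
\[
\int_{-1}^1P(s)s^i\,ds=u^{-i}\,\E Z^{i+1}\qquad(0\le i<128).
\]
The matrix of this linear system is a fixed invertible Gram matrix. The right side is $0$ for $i=0$ and $O(1/u)$ otherwise. Thus $|P|=O(1/u)$ on $[-1,1]$.

Put $\nu(z)=u^{-1}P(z/u)$ for $|z|\le u$ and $\nu(z)=0$ elsewhere. Let $h(z)=\sqrt{2\pi}\,e^{z^2/2}\nu(z)$. Then
\[
\E|h(Z)|=\norm\nu_1=O(1/u),\qquad\E h(Z)^2=O(e^{u^2/2}).
\]
Moreover $\E h(Z)Z^i=\int\nu(z)z^i\,dz=\E Z^{i+1}$ for $i<128$.
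So $h(z)-z$ is orthogonal to all polynomials of degree less than $128$, and $b_i=\int H_i\nu$ for $i\ge128$.

By Cauchy--Schwarz, $b_i^2\le\norm\nu_1\int H_i^2|\nu|$. For $s\le1/2$, formula~\eqref{eq:mehler} now gives $\psi(s)\le2\norm\nu_1^2e^{u^2s}$.
For $1/2\le s\le1$, we have $\psi(s)\le\E h(Z)^2=O(e^{u^2s})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:field}]
Let $Y_t=\int\big(X(x)-h(X(x))\big)\kappa(x-x_t)\,dx$. For every $f\in\mathcal F$,
\[
\int Xf\le\Lambda\int|h(X)|+\sum_{t\le N}|Y_t|.
\]
The first term has expectation $O(\Lambda/u)$. By Mehler's formula and $0\le\kappa\le1$,
\[
\E Y_t^2=\iint\psi(\rho(x-x'))\,\kappa(x-x_t)\,\kappa(x'-x_t)\,dx\,dx'\le\int\psi(|\rho|).
\]
We show that the last integral is $O(D^{-8k})$. Then $\sum_t\E|Y_t|=O(ND^{-4k})=O(D^{-k})$, as required.
Recall that $|\rho|\le|\chi|^{k/2}$, and split the torus into three regions.

\emph{Region 1: $|\chi|\le D^{-1/4}$.}
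Here $u^2|\rho|\le D^{2-k/8}\le D^{-k/16}$. The series $\psi$ has nonnegative coefficients and starts at degree $128$. Hence
\[
\psi(|\rho|)\le(u^2|\rho|)^{128}\,\psi(u^{-2})=O(D^{-8k}).
\]

\emph{Region 2: $D^{-1/4}<|\chi|\le1-k^{-1/2}$.}
For large $k$ we have $(1-k^{-1/2})^{k/2-2}\log k\le1$. So in this region
\[
u^2|\rho|\le D\chi^2/8\le D\chi^2/4-\sqrt D/8.
\]
By Hoeffding's inequality, the set $\{|\chi|\ge s\}$ has measure at most $2e^{-Ds^2/2}$, and therefore $\int e^{D\chi^2/4}\le3$.
The region contributes $O(e^{-\sqrt D/8})$. This is $O(D^{-8k})$ because $k\le D^{1/3}$.

\emph{Region 3: $|\chi|>1-k^{-1/2}$.}
Since $1-\cos s\ge2s^2/\pi^2$ on $[-\pi,\pi]$, the mean of $e^{-\sqrt k(1-\cos s)}$ over the circle is at most $k^{-1/4}$.
The set $\{\chi>1-k^{-1/2}\}$ thus has measure at most
\[
e^D\int e^{-\sqrt kD(1-\chi)}\le(ek^{-1/4})^D.
\]
The same holds for $-\chi$, by symmetry. Everywhere $\psi(|\rho|)=O(e^{u^2})=O(k^{D/8})$.
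For large $k$ the region contributes $O((ek^{-1/8})^D)=O(e^{-D})$, which is again $O(D^{-8k})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:torus}]
Let $A=1600\pi$.

\emph{Step 1: spatial frequencies.}
The Fourier coefficients of $\chi^j$ form the distribution of a $j$-step simple random walk on $\Z^D$.
For $\omega\in\{0,\pm1\}^D$ with exactly $j$ nonzero entries, where $k/2\le j\le2k$, define
\[
w(\omega)=\lambda_j\frac{j!}{(2D)^j}=e^{-k}\Big(\frac k{2D}\Big)^j.
\]
Both $\hat\kappa(\omega)$ and $\hat\rho(\omega)$ are at least $w(\omega)$. Also $D^{-2k}\le w(\omega)\le e^{-k}$.

The sum of all these weights is the probability that a walk with a Poisson$(k)$ number of steps makes between $k/2$ and $2k$ steps, all in different coordinates.
This probability is at least $1-4/k-2k^2/D\ge1/2$.
Let $\mathcal V$ contain one vector from each pair $\pm\omega$. Then $\sum_{\omega\in\mathcal V}w(\omega)\ge1/4$.

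\emph{Step 2: covering the temporal frequencies.}
Let $\Xi=\{2\pi m/N:0\le m<N\}$. Say that $\xi\in\Xi$ is \emph{covered} if there are $\omega_\xi\in\mathcal V$ and $\eta_\xi\in\R$ with
\[
\xi\equiv\inner{\omega_\xi}\alpha+\eta_\xi\pmod{2\pi},\qquad|\eta_\xi|\le Aw(\omega_\xi).
\]
Take $\alpha$ uniformly at random. A given $\omega$ covers a given $\xi$ with probability $Aw(\omega)/\pi$, since $Ae^{-k}\le\pi$.
Any two vectors $\omega\ne\omega'$ of $\mathcal V$ are linearly independent, so $(\inner\omega\alpha,\inner{\omega'}\alpha)$ is uniform on $\T^2$. These events are therefore pairwise independent.
The number of $\omega$ covering $\xi$ has mean at least $A/(4\pi)=400$ and variance at most its mean. So it is zero with probability at most $1/400$.
Fix $\alpha$ for which at most $N/400$ frequencies are uncovered, and fix $\omega_\xi,\eta_\xi$ for each covered $\xi$.

\emph{Step 3: Gaussian width.}
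Let $\mathcal Y$ be the set of $y\in[-1,1]^N$ with $\disc(y)\le\Lambda$ for the sequence $\Phi(\alpha),\dots,\Phi(N\alpha)$.
We claim that a standard Gaussian vector $\gamma\in\R^N$ satisfies
\begin{equation}\label{eq:width}
\E\sup_{y\in\mathcal Y}\inner\gamma y\le N\Big(\frac1{20}+O(\Lambda/u+D^{-k})\Big).
\end{equation}
Let the $\zeta_\xi$ be independent complex variables with independent standard Gaussian real and imaginary parts. The discrete Fourier transform is unitary, so we may take
\[
\gamma_t=N^{-1/2}\re\sum_{\xi\in\Xi}\zeta_\xi e^{\ii\xi t}.
\]
Write $\gamma=\gamma'+\gamma''$, where $\gamma'$ collects the covered frequencies.
Then $\E\norm{\gamma''}^2\le N/400$ and $\norm y\le\sqrt N$. So $\gamma''$ contributes at most $N/20$ to~\eqref{eq:width}.

To treat $\gamma'$, define random functions on the torus by
\[
\mu_t(x)=N^{-1/2}\re\sum_{\xi\text{ covered}}\frac{\zeta_\xi}{\hat\kappa(\omega_\xi)}\,e^{\ii\eta_\xi t}\,e^{\ii\inner{\omega_\xi}x}.
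\]
Since $\int e^{\ii\inner\omega x}\kappa(x-t\alpha)\,dx=\hat\kappa(\omega)e^{\ii t\inner\omega\alpha}$, we get $\gamma'_t=\int\mu_t(x)\kappa(x-t\alpha)\,dx$.
For $y\in\mathcal Y$, each prefix sum $f_t=\sum_{s\le t}y_s\kappa(\cdot-s\alpha)$ lies in the set $\mathcal F$ of Lemma~\ref{lem:field}, taken with $x_s=s\alpha$.
Summation by parts gives
\begin{equation}\label{eq:parts}
\inner{\gamma'}y=\int\mu_{N+1}f_N+\sum_{t=1}^N\int(\mu_t-\mu_{t+1})f_t.
\end{equation}
The standard deviation of $\mu_{N+1}(x)$ is at most $D^{2k}$. So the expected supremum of the first term is at most $\Lambda D^{2k}\le N\Lambda/u$.

For each $t$, the centered Gaussian field $\mu_t-\mu_{t+1}$ has covariance $\sum_{\omega\in\mathcal V}a(\omega)\cos\inner\omega{x-x'}$, where
\[
a(\omega)=\frac1N\sum_{\xi:\,\omega_\xi=\omega}\frac{|1-e^{\ii\eta_\xi}|^2}{\hat\kappa(\omega)^2}
\le\frac{A^2}N\Big(\frac{Aw(\omega)N}\pi+1\Big)\le A^3w(\omega).
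\]
The last step uses $w(\omega)N\ge1$.
Subtracting this covariance from $A^3\rho(x-x')$ leaves nonnegative Fourier coefficients.
Therefore $A^{3/2}X$ is distributed as $\mu_t-\mu_{t+1}$ plus an independent centered field. By Jensen's inequality and Lemma~\ref{lem:field},
\[
\E\sup_{f\in\mathcal F}\int(\mu_t-\mu_{t+1})f\le A^{3/2}\,\E\sup_{f\in\mathcal F}\int Xf=O(\Lambda/u+D^{-k}).
\]
Summing over $t$ in~\eqref{eq:parts} proves~\eqref{eq:width}.

\emph{Step 4: hardness.}
Take $\Lambda=c_*u$. For a small absolute $c_*$ and large $k_*$, the right side of~\eqref{eq:width} is at most $N/10$.
Suppose that $\mathcal Y$ realizes all sign patterns on a set $J$ with $|J|\ge N/4$. Averaging over the coordinates of $\gamma$ outside $J$, we obtain
\[
\E\sup_{y\in\mathcal Y}\inner\gamma y\ge\E\sum_{t\in J}|\gamma_t|\ge\frac N4\sqrt{\frac2\pi}>\frac N{10}.
\]
This is a contradiction, so the sequence is $c_*u$-hard.
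\end{proof}

\end{document}
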